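\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tn}[1]{[\![#1]\!]}

\begin{document}
\title{Non-Convex Over-the-Air Federated Learning under Wireless Heterogeneity: Optimal Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air (OTA) federated learning (FL), devices transmit together and the wireless channel adds their updates. Under unequal path losses and a per-round energy limit, existing guarantees for smooth non-convex objectives either have a bias floor or decay as $T^{-1/2}$ in the number of rounds $T$. We give a scheme that has no bias floor and needs neither uniformly bounded gradients nor bounded data heterogeneity. With full-batch gradients, its average squared gradient norm is $O((1+\frac{1}{N\rho_{\min}})/T)$, where $N$ is the number of devices and $\rho_{\min}$ is the lowest average signal-to-noise ratio. With stochastic gradients, its leading $T^{-1/2}$ term is, up to a universal constant, that of noiseless aggregation, and the channel first enters at order $T^{-3/5}$. We also prove a converse for arbitrary encoders with full feedback and full channel knowledge. In high dimension, the two results match up to universal constants for every path-loss profile with full-batch gradients. With stochastic gradients they also match, except that a mean over devices in the $T^{-3/5}$ term becomes a median in the converse.
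\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ devices keep their data local and train a common model through a parameter server (PS). The task is
\begin{equation}
\min_{\w\in\mathbb R^d}\;F(\w)\triangleq\frac1N\sum_{m\in[N]}f_m(\w),\tag{P}
\end{equation}
where $f_m$ is the loss of device $m$. For non-convex losses, the goal is a model with $\E\|\nabla F\|^2\le\epsilon^2$, obtained in as few rounds as possible.

Over-the-air (OTA) computation lets all devices use the same uplink block, so the duration of a round does not grow with $N$. Fading is usually handled by truncated channel inversion \cite{Zhu,Amiri}. Unequal path losses then create a conflict. A signal scaling that the weakest device can afford amplifies the receiver noise, while a larger scaling silences that device more often than the others and biases the aggregate.

Abrar and Michelusi \cite{AM,AMj} quantified this conflict for smooth non-convex objectives. Their bound \cite[Thm.~1]{AM} is the sum of an optimization term, a variance term and a non-vanishing bias term. No tuning makes it decay faster than $T^{-1/2}$, even with exact local gradients (see Section~\ref{sec:comp}). The closest later result is FedOAG, by Xiang, Michelusi, Eldar and Su \cite{FedOAG}. It removes the bias and attains $O(T^{-1/2})$, even for unknown and time-varying fading statistics. It assumes sample-wise smoothness and bounded gradient dissimilarity, and active devices report their update norms over a separate digital link. Adaptive server steps \cite{Wang}, for which an $O(1/T)$ rate is reported, and variance reduction \cite{Zhao} have been studied under other noise models. On the converse side, the OTA lower bounds of \cite{JMT,Jha} concern convex objectives, and the non-convex bounds of \cite{Huang} concern classes of compressors. To our knowledge, the best rate achievable in the channel model of \cite{AM} has been open.

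This paper addresses that question. Suppose that the local losses are $L$-smooth, the initial optimality gap is $\Delta$, the mini-batch variance is $\sigma^2$, and every average signal-to-noise ratio (SNR) is at least $\rho$. We show that, for small $\epsilon$ and large $d$, the worst-case number of rounds is of exact order
\begin{equation}
\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma^2}{N\epsilon^2}+\frac1{N\rho}+\Big(\frac{\sigma^2}{N\sqrt\rho\,\epsilon^2}\Big)^{2/3}\right),
\label{eq:intro}
\end{equation}
with no logarithmic factors. The first two terms are the cost of stochastic gradient descent (SGD) over perfect links, so the last two are the entire cost of the channel. The upper bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}) uses the channel, energy limit and channel state information (CSI) of \cite{AM}, under weaker assumptions on the losses. The lower bound (Theorem~\ref{thm:lower}) covers all analog and digital encoders.

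Several ingredients come from earlier work. Sending clipped differences against a stored reference follows EF21 and Clip21 \cite{EF21,Clip21}. Arranging gradient differences in a binary tree is taken from private optimization \cite{Asi,Arora}. Decoding sums over the channel goes back to \cite{NG}, and digit-by-digit OTA summation appears in \cite{Sahin,Liu}. The converse uses randomly rotated chains \cite{Carmon} and Bernoulli-masked gradients \cite{Arjevani}. Our contributions are the allocation of precision across the tree, the residual step that controls mini-batch noise under a peak energy limit, and a hard function in which every link of the chain costs a fixed amount of received energy per dimension.

\textit{Notation}: We write $[N]=\{1,\dots,N\}$, $s_+=\max\{s,0\}$, and $\|\cdot\|$ for the Euclidean norm. The map $\clip_R$ is the projection onto the ball of radius $R$ about the origin. A bar denotes the average over devices, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The symbols $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

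\section{System Model and Over-the-Air FL}
We use the model of \cite{AM}. In round $t=0,1,\dots$, the PS broadcasts a point $\q_t\in\mathbb R^d$ without error. Device $m$ computes one mini-batch gradient $\g_{m,t}$ at $\q_t$ and transmits $\mathbf x_{m,t}\in\mathbb C^d$. The PS receives
\begin{equation}
\mathbf y_t=\sum_{m\in[N]}h_{m,t}\mathbf x_{m,t}+\mathbf z_t,\qquad\text{subject to}\quad\|\mathbf x_{m,t}\|^2\le dE_s\quad\forall m,t.
\label{eq:mac}
\end{equation}
The fading coefficients $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$ and noises $\mathbf z_t\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I)$ are all independent. Device $m$ knows $h_{m,t}$. The PS knows only $\{\Lambda_m\}$, from which it computes and announces the design parameters. The average SNR of device $m$ is $\rho_m\triangleq\Lambda_mE_s/N_0$, and we set
\[
\rho_{\min}\triangleq\min_m\rho_m,\qquad H\triangleq1+\frac1{N\rho_{\min}}.
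\]

\subsection{Over-the-air aggregation to a prescribed accuracy}
To send $\mathbf a_m\in\mathbb R^d$ with $\|\mathbf a_m\|^2\le\rho_m$, device $m$ transmits
\[
\mathbf x_{m,t}=\frac{\chi_{m,t}}{h_{m,t}}\sqrt{\frac{dN_0}2}\,\mathbf a_m,\qquad\chi_{m,t}=\mathbf 1\{|h_{m,t}|^2\ge\Lambda_m\ln2\}.
\]
Its energy is at most $dE_s/(2\ln2)\le dE_s$. Every transmission in our scheme has this form. The $\chi_{m,t}$ are independent fair bits, and the PS obtains
\begin{equation}
\tilde{\mathbf y}_t\triangleq\frac{\operatorname{Re}\mathbf y_t}{\sqrt{dN_0/2}}=\sum_m\chi_{m,t}\mathbf a_m+\mathbf n_t,\qquad\mathbf n_t\sim\mathcal N(\mathbf 0,\mathbf I/d).
\label{eq:prim}
\end{equation}
Repeating the same vectors for $n$ rounds gives $\mathrm{REP}_n(\{\mathbf a_m\})\triangleq\frac2n\sum_t\tilde{\mathbf y}_t$. Since $2\chi_{m,t}$ has mean and variance $1$,
\begin{equation}
\E\Big\|\mathrm{REP}_n(\{\mathbf a_m\})-\sum_m\mathbf a_m\Big\|^2=\frac1n\Big(\sum_m\|\mathbf a_m\|^2+4\Big).
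\label{eq:rep}
\end{equation}
Repetition is efficient down to relative accuracy $1/N$. Beyond that, it is cheaper to sum binary digits. The next lemma, proved in Appendix~\ref{app:agg}, combines the two regimes.

\begin{lemma}\label{lem:agg}
Let $R\ge0$ and $\theta>0$ be known to all parties, and let device $m$ hold $\mathbf c_m\in\mathbb R^d$ with $\|\mathbf c_m\|\le R$. Using \eqref{eq:prim}, the PS can compute an estimate $\hat{\mathbf c}=\mathrm{AGG}(\{\mathbf c_m\};R,\theta)$ with $\E\|\hat{\mathbf c}-\bar{\mathbf c}\|^2\le\theta^2R^2$. The number of rounds depends only on $(\theta,N,\rho_{\min})$ and is at most $1+CNH\ln^2(1+\frac1{N\theta})$.
\end{lemma}

\subsection{Tree-based Over-the-Air-FL}\label{sec:scheme}
Local gradients need not vanish at a stationary point of $F$, but their increments shrink with the model steps. Aggregating increments therefore makes the channel error shrink as well. To keep these errors from accumulating, we take increments over dyadic intervals.

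The scheme runs in stages $k=0,\dots,S-1$, and the PS broadcasts the same model $\w_k$ in every round of stage $k$. For $k\ge1$, the \emph{level} $j(k)$ is the largest $j$ such that $2^j$ divides $k$, and the \emph{parent} is $\pi(k)=k-2^{j(k)}$. For $k\ge1$, put
\begin{equation}
R_k=L\|\w_k-\w_{\pi(k)}\|,\qquad\theta_k=2^{-j(k)}\omega_{j(k)},\qquad\omega_j=\frac1{13}\min\Big\{\frac{2^j}N,\frac N{2^j}\Big\}^{1/4}.
\label{eq:tree}
\end{equation}
Note that $\sum_{j\ge0}\omega_j\le\frac2{13}(1-2^{-1/4})^{-1}\le1$. For the root, put $j(0)=0$, $R_0=G$ and $\mathbf b_{m,\pi(0)}=\hat{\mathbf b}_{\pi(0)}=\mathbf 0$, where $G$ bounds the initial local gradients. The design parameters are integers $S,K\ge1$, a step size $\eta$, a pre-scaler $\gamma>0$ and an initial accuracy $\theta_0>0$. Stage $k$ has four steps.
\begin{enumerate}
\item \emph{Sampling.} For $K\lceil2^{j(k)/2}\rceil$ rounds, device $m$ stays silent and averages its mini-batch gradients into $\mathbf u_{m,k}$.
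\item \emph{Tracking.} Device $m$ forms a reference $\mathbf b_{m,k}$, and the PS estimates the average reference:
\[
\mathbf c_{m,k}=\clip_{R_k}(\mathbf u_{m,k}-\mathbf b_{m,\pi(k)}),\quad
\mathbf b_{m,k}=\mathbf b_{m,\pi(k)}+\mathbf c_{m,k},\quad
\hat{\mathbf b}_k=\hat{\mathbf b}_{\pi(k)}+\mathrm{AGG}(\{\mathbf c_{m,k}\};R_k,\theta_k).
\]
\item \emph{Residual.} With $\mathbf r_{m,k}=\mathbf u_{m,k}-\mathbf b_{m,k}$, the PS obtains $\hat{\mathbf r}_k=\frac1{N\gamma}\mathrm{REP}_K(\{\clip_{\sqrt{\rho_m}}(\gamma\mathbf r_{m,k})\})$.
\item \emph{Update.} The PS sets $\hat\g_k=\hat{\mathbf b}_k+\hat{\mathbf r}_k$ and $\w_{k+1}=\w_k-\eta\hat\g_k$.
\end{enumerate}
Every party can compute $R_k$ from the broadcast models, so no side channel is needed. The PS never has to learn which devices transmitted. Each party stores $O(\log S)$ vectors. With full-batch gradients the residuals vanish, and Step~3 is replaced by $\hat{\mathbf r}_k=\mathbf 0$.

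\section{Convergence Analysis and Pre-Scaler Design}
As in \cite{AM}, we bound the expected squared gradient norm averaged over the model iterates. An iterate now takes several rounds, and $T$ counts all rounds, including the silent ones. We use the following assumptions.

\begin{Ass}\label{a:smooth}
Each $f_m$ has an $L$-Lipschitz gradient, and $F(\w_0)-\inf F\le\Delta$.
\end{Ass}
\begin{Ass}\label{a:init}
At the initial model, $\|\nabla f_m(\w_0)\|\le G$ for all $m$.
\end{Ass}
\begin{Ass}\label{a:noise}
Each $\g_{m,t}$ is generated from $\q_t$ with fresh randomness, independent across devices and rounds and independent of the channel. Given $\q_t$, it has mean $\nabla f_m(\q_t)$ and satisfies $\E\|\g_{m,t}-\nabla f_m(\q_t)\|^2\le\sigma_m^2$.
\end{Ass}

All three hold in the setting of \cite{AM}. There each $f_m$ is $L$-smooth and bounded below by some $f_m^{\inf}$, so one may take $\Delta=\max_m(f_m(\w_0)-f_m^{\inf})$ and $G^2=2L\Delta$. We do not use the uniform gradient bound or the bounded dissimilarity assumed in \cite{AM}. The mini-batch noise enters through
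\[
V\triangleq\frac1{N^2}\sum_m\sigma_m^2,\qquad W\triangleq\frac1{N^2}\sum_m\frac{\sigma_m^2}{\sqrt{\rho_m}}.
\]

\subsection{Main Convergence Results}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:smooth}--\ref{a:noise} hold and $0<\eta\le1/(2L)$. In every dimension $d$, the scheme of Section~\ref{sec:scheme} meets the energy limit in every round and satisfies
\begin{equation}
\frac1S\sum_{k=0}^{S-1}\E\|\nabla F(\w_k)\|^2\le\frac{2\Delta}{\eta S}+2\zeta^2,
\label{eq:main}
\end{equation}
where
\begin{equation}
\zeta\triangleq\underbrace{\theta_0G}_{\text{initialization}}+\underbrace{33\sqrt{V/K}}_{\text{mini-batch noise}}+\underbrace{\frac{64\gamma NW}K}_{\text{clipping bias}}+\underbrace{\frac2{\gamma N\sqrt K}}_{\text{receiver noise}}.
\label{eq:zeta}
\end{equation}
With full-batch gradients, $\zeta=\theta_0G$. The number of rounds is deterministic and satisfies
\begin{equation}
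T\lesssim S(K+H)+NH\ln^2\Big(1+\frac1{N\theta_0}\Big).
\label{eq:rounds}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. A bias--variance trade-off remains in \eqref{eq:zeta}: a larger $\gamma$ suppresses the receiver noise but clips more of the residuals. Unlike the bias in \cite{AM}, this one is caused by mini-batch noise alone. It does not depend on data heterogeneity, and it decays with $K$.

\subsection{Pre-scaler design}
The trade-off has a closed-form optimum. For $W>0$, the last two terms of \eqref{eq:zeta} are minimized by
\[
\gamma=\frac{K^{1/4}}{N\sqrt{32W}},
\]
and their sum is then at most $23\sqrt W K^{-3/4}$.

\begin{corollary}\label{cor:rate}
For $0<\epsilon^2\le L\Delta$, the parameters can be chosen so that the left side of \eqref{eq:main} is at most $\epsilon^2$ and
\begin{equation}
T\lesssim\frac{L\Delta}{\epsilon^2}\left(H+\frac V{\epsilon^2}+\Big(\frac W{\epsilon^2}\Big)^{2/3}\right)+NH\ln^2\Big(1+\frac G{N\epsilon}\Big).
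\label{eq:complexity}
\end{equation}
Consequently, with any budget of $T\ge1$ rounds one can achieve
\begin{equation}
\frac1S\sum_{k=0}^{S-1}\E\|\nabla F(\w_k)\|^2\lesssim\sqrt{\frac{L\Delta V}T}+\Big(\frac{L\Delta}T\Big)^{3/5}W^{2/5}+\frac{HL\Delta}T+\frac{G^2}{N^2}\Big(e^{c\sqrt{T/(NH)}}-1\Big)^{-2}.
\label{eq:rate}
\end{equation}
\end{corollary}
\begin{proof}
Take $\eta=1/(2L)$, $S=\lceil8L\Delta/\epsilon^2\rceil$, $\theta_0=\epsilon/(6G)$, $\gamma$ as above, and
$K=\lceil\max\{1,\,198^2V/\epsilon^2,\,(138^2W/\epsilon^2)^{2/3}\}\rceil$.
Then $\zeta\le\epsilon/2$, so \eqref{eq:main} is at most $\epsilon^2$, and \eqref{eq:rounds} gives \eqref{eq:complexity}. For \eqref{eq:rate}, let $\epsilon^2$ be a large constant times its right side. Each of the four terms of \eqref{eq:complexity} then takes at most $T/4$ rounds. If this $\epsilon^2$ exceeds $L\Delta$, use $\w_0$ alone, since $\|\nabla F(\w_0)\|^2\le2L\Delta$.
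\end{proof}

\subsection{Optimality}
For the converse, we allow a much larger class of methods. In a \emph{$T$-round protocol}, all parties know all fading coefficients in advance and share a random seed. The broadcast point $\q_t$ is any measurable function of these and of $\mathbf y_0,\dots,\mathbf y_{t-1}$. The signal $\mathbf x_{m,t}$ is any measurable function of the same data and of $\g_{m,0},\dots,\g_{m,t}$, with values in the ball of radius $\sqrt{dE_s}$. The output is $\q_T$. A uniformly chosen iterate is a valid output, so lower bounds apply to the average in \eqref{eq:main}. Let $\rho_{\rm med}$ be the $\lceil N/2\rceil$-th smallest of the $\rho_m$.

\begin{theorem}\label{thm:lower}
Fix any $\rho_1,\dots,\rho_N>0$. Let $\sigma_m=\sigma\ge0$ for all $m$, let $0<\epsilon\le c\min\{\sqrt{L\Delta/N},\,G/N\}$, and put
\[
T_*\triangleq\frac{L\Delta}{\epsilon^2}\left(H+\frac{\sigma^2}{N\epsilon^2}+\Big(\frac{\sigma^2}{N\sqrt{\rho_{\rm med}}\,\epsilon^2}\Big)^{2/3}\right).
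\]
If $d\ge CT_*^4$ and $T\le cT_*$, then for every $T$-round protocol there is an instance satisfying Assumptions \ref{a:smooth}--\ref{a:noise} on which $\E\|\nabla F(\q_T)\|^2>\epsilon^2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The last term of \eqref{eq:complexity} is at most $HL\Delta/\epsilon^2$ once $\epsilon\ln(1+\frac G{N\epsilon})\le\sqrt{L\Delta/N}$. This holds for all $\epsilon$ below a threshold that depends on neither the SNRs nor $\sigma$. In that range, \eqref{eq:complexity} and $T_*$ differ only in that the mean $\frac1N\sum_m\rho_m^{-1/2}$ in $W$ is replaced by $\rho_{\rm med}^{-1/2}$. The scheme is therefore optimal up to constants in each of the following cases:
\begin{enumerate}
\item for every path-loss profile, if $\sigma=0$;
\item for every profile and every $\sigma$, as $\epsilon\to0$;
\item in all terms at once, if $\frac1N\sum_m\rho_m^{-1/2}\lesssim\rho_{\rm med}^{-1/2}$.
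\end{enumerate}
Taking the worst profile with $\rho_{\min}\ge\rho$ gives \eqref{eq:intro}.

The converse assumes, as in the scheme of \cite{AM}, that devices evaluate gradients only at broadcast points. For $\sigma=0$, its instances have local gradients bounded everywhere by $C\sqrt{NL\Delta}$. They thus satisfy all four assumptions of \cite{AM} once the gradient and dissimilarity bounds there are of this order. For $\sigma>0$, we claim the converse only for the bounded-variance class of Assumption~\ref{a:noise}.

\section{Comparison and Numerical Example}\label{sec:comp}
The bound of \cite[Thm.~1]{AM} is
\begin{equation}
\frac{4\max_m(f_m(\w_0)-f_m^{\inf})}{\eta T}+2\eta L\zeta_0+2N\kappa^2\sum_m\Big(p_m-\frac1N\Big)^2.
\label{eq:AM}
\end{equation}
Here $\kappa$ bounds the gradient dissimilarity, and $p_m$ is the participation level of device $m$. With post-scaler $\alpha$ and uniform gradient bound $G_{\max}$, the design in \cite{AM} satisfies $\zeta_0\ge dN_0/\alpha^2$ and $(\alpha p_m)^2\le d\Lambda_mE_s/(2eG_{\max}^2)$. If the weakest device has $p_m\le1/(2N)$, the last term of \eqref{eq:AM} is at least $\kappa^2/(2N)$. Otherwise $\zeta_0\ge G_{\max}^2/(N^2\rho_{\min})$. Hence, with $\Delta=F(\w_0)-\inf F$, every choice of step size and pre-scalers leaves \eqref{eq:AM} at least
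\[
\min\left\{\frac{\kappa^2}{2N},\ \sqrt{\frac{32L\Delta G_{\max}^2}{N^2\rho_{\min}T}}\right\}.
\]
Neither term appears in \eqref{eq:rate}. With full-batch gradients, the guaranteed number of rounds drops from order $\epsilon^{-4}$, as stated in \cite{AM,FedOAG}, to order $\epsilon^{-2}$. With stochastic gradients, the coefficient of $\epsilon^{-4}$ is free of the SNRs, $G_{\max}$ and $\kappa$.

As an example, the experiments in \cite{AM} use full-batch gradients and $N=10$ devices within $1750$~m of the PS. The path loss is at most $50+22\log_{10}1750\approx121.3$~dB, the transmit power is $0$~dBm, and the noise power is $-113$~dBm. Thus $\rho_{\min}\ge0.146$ and $H<1.7$, so \eqref{eq:rate} has the order of noiseless gradient descent once its last term has decayed. We report no simulations. Our constants are large and unoptimized, and the biased design of \cite{AM} may be preferable over short horizons.

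\section{Conclusion}
We gave an OTA-FL scheme for smooth non-convex objectives that has no bias floor, together with a converse for arbitrary encoders. With exact local gradients, the heterogeneous fading channel slows gradient descent by a factor of order $1+1/(N\rho_{\min})$. A weak device therefore affects the rate only when its SNR is below about $1/N$. With stochastic gradients, the channel adds a $T^{-3/5}$ term that no protocol can avoid. The exact coefficient of that term remains open for profiles in which a small minority of devices is much weaker than the median.

\appendices
\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}
If $R=0$, the devices stay silent and the PS outputs $\mathbf 0$. Otherwise rescale so that $R=1$. Write $\rho=\rho_{\min}$ and $P=1/(N\theta)$, and recall that $NH=N+1/\rho$.

\textit{Case $P\le1$.} Output $\mathrm{REP}_n(\{\sqrt\rho\,\mathbf c_m\})/(N\sqrt\rho)$ with $n=\lceil4NHP^2\rceil$. By \eqref{eq:rep}, the mean squared error is at most $(N+4/\rho)/(nN^2)\le\theta^2$. The bound on $n$ follows from $P\le\ln(1+P)/\ln2$.

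\textit{Case $P>1$.} Let $J=\lceil\log_2(2P)\rceil$. Let $\mathbf Q_{m,i}\in\mathbb Z^d$ be $2^i\sqrt d\,\mathbf c_m$ with each coordinate rounded toward zero. Define the digits $\mathbf D_{m,0}=\mathbf Q_{m,0}$ and $\mathbf D_{m,i}=\mathbf Q_{m,i}-2\mathbf Q_{m,i-1}\in\{0,\pm1\}^d$ for $1\le i\le J$. All of them have norm at most $\sqrt d$, and
\[
\mathbf c_m=\frac1{\sqrt d}\sum_{i=0}^J2^{-i}\mathbf D_{m,i}+\mathbf c_m',\qquad\|\mathbf c_m'\|\le2^{-J}.
\]
Aggregate the remainders $\mathbf c'_m$ by the first case, with relative accuracy $1/N$. This takes $\lceil4NH\rceil$ rounds and gives an estimate $\hat{\mathbf c}'$ with $L^2$ error at most $2^{-J}/N\le\theta/2$.

Let $A=64\ln(288P^2)$ and $n=\lceil ANH\rceil$, so that $n\ge AN$ and $\rho n\ge A$. Each digit $i$ is given $4n$ rounds. Device $m$ sends $\sqrt{\rho/d}\,\mathbf D_{m,i}$ in the first $n$ of these rounds in which $\chi_{m,t}=1$, and is silent afterwards. Let $n_m\le n$ be its number of transmissions. The PS forms
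\[
\frac{\sqrt{d/\rho}}n\sum_t\tilde{\mathbf y}_t=\sum_m\frac{n_m}n\mathbf D_{m,i}+\mathbf Z,\qquad\mathbf Z\sim\mathcal N\Big(\mathbf 0,\frac4{\rho n}\mathbf I\Big),
\]
and rounds it to the nearest $\hat{\mathbf D}_i\in\mathbb Z^d$. Here $\mathbf Z$ is independent of $\{n_m\}$ and $4/(\rho n)\le1$. Since $\sum_m\mathbf D_{m,i}$ is an integer vector, rounding turns a coordinate error $s$ into one of size at most $2|s|\mathbf 1\{|s|\ge1/2\}$.

If every $n_m=n$, then by Cauchy--Schwarz and the Gaussian tail bound, the mean squared error per coordinate is at most
\[
4\,(\E Z_1^4)^{1/2}\,\PP(|Z_1|\ge1/2)^{1/2}\le4\sqrt6\,e^{-\rho n/64}\le10e^{-A/64}.
\]
By Hoeffding's inequality, some $n_m<n$ with probability at most $Ne^{-n/2}$. On that event, the conditional mean squared error of the vector is at most $4(N^2d+d)\le8N^2d$. Using $N^3\le e^{3(N-1)}$ and $A\ge6$, we obtain
\[
\frac1d\,\E\Big\|\hat{\mathbf D}_i-\sum_m\mathbf D_{m,i}\Big\|^2\le10e^{-A/64}+8N^3e^{-AN/2}\le18e^{-A/64}=\frac1{16P^2}.
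\]
The PS outputs $\hat{\mathbf c}=\frac1{N\sqrt d}\sum_i2^{-i}\hat{\mathbf D}_i+\hat{\mathbf c}'$. By Minkowski's inequality, its $L^2$ error is at most $\frac2{4NP}+\frac\theta2=\theta$. The number of rounds is $4n(J+1)+\lceil4NH\rceil\lesssim NH\ln^2(1+P)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The energy limit holds because every transmission uses \eqref{eq:prim} with $\|\mathbf a_m\|^2\le\rho_m$. For a random sequence $X=(X_k)$, define the norm $\tn X=(\frac1S\sum_{k<S}\E\|X_k\|^2)^{1/2}$. All second moments below are finite by induction on $k$. With $\bxi_{m,k}=\mathbf u_{m,k}-\nabla f_m(\w_k)$, the gradient error is
\begin{equation}
\mathbf e_k\triangleq\hat\g_k-\nabla F(\w_k)=(\hat{\mathbf b}_k-\bar{\mathbf b}_k)+(\hat{\mathbf r}_k-\bar{\mathbf r}_k)+\bar\bxi_k.
\label{eq:split}
\end{equation}
Let $\mathcal P(k)=\{k,\pi(k),\pi(\pi(k)),\dots,0\}$. The map $\pi$ clears the lowest nonzero binary digit. Hence the nonzero members of $\mathcal P(k)$ have distinct levels, and a stage $i\ge1$ of level $j$ lies in $\mathcal P(k)$ exactly when $i\le k<i+2^j$.

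\textit{Step 1: tracking error.} Let $\boldsymbol\delta_i$ be the error of AGG in stage $i$, so that $\hat{\mathbf b}_k-\bar{\mathbf b}_k=\sum_{i\in\mathcal P(k)}\boldsymbol\delta_i$. Apply Lemma~\ref{lem:agg} conditionally on everything before the call to AGG. This gives $\|\boldsymbol\delta_0\|_{L^2}\le\theta_0G$. For $i\ge1$ of level $j$, together with \eqref{eq:tree} and Cauchy--Schwarz, it gives
\[
\E\|\boldsymbol\delta_i\|^2\le4^{-j}\omega_j^2\,\E R_i^2\le2^{-j}\omega_j^2\eta^2L^2\sum_{l=i-2^j}^{i-1}\E\|\hat\g_l\|^2.
\]
Let $X_k^{(j)}=\boldsymbol\delta_i$ if $\mathcal P(k)$ contains a stage $i\ge1$ of level $j$, and $X_k^{(j)}=\mathbf 0$ otherwise. Each $\boldsymbol\delta_i$ occurs at most $2^j$ times in this sequence, and the intervals $[i-2^j,i)$ of the level-$j$ stages are disjoint. Therefore $\tn{X^{(j)}}\le\omega_j\eta L\tn{\hat\g}$. Summing over $j$ and using $\sum_j\omega_j\le1$,
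\begin{equation}
\tn{\hat{\mathbf b}-\bar{\mathbf b}}\le\theta_0G+\eta L\tn{\hat\g}.
\label{eq:track}
\end{equation}

\textit{Step 2: size of the residuals.} For $k\ge1$, smoothness gives $\|\nabla f_m(\w_k)-\nabla f_m(\w_{\pi(k)})\|\le R_k$. Hence
\[
\|\mathbf r_{m,k}\|=\big(\|\mathbf u_{m,k}-\mathbf b_{m,\pi(k)}\|-R_k\big)_+\le\|\bxi_{m,k}\|+\|\bxi_{m,\pi(k)}\|+\|\mathbf r_{m,\pi(k)}\|.
\]
Assumption~\ref{a:init} gives $\|\mathbf r_{m,0}\|\le\|\bxi_{m,0}\|$. By induction,
\begin{equation}
\|\mathbf r_{m,k}\|\le2\sum_{i\in\mathcal P(k)}\|\bxi_{m,i}\|.
\label{eq:res}
\end{equation}
In particular, the residuals vanish for full-batch gradients. Put $\lambda_i=2^{-j(i)/4}$, so that $\sum_{i\in\mathcal P(k)}\lambda_i\le1+(1-2^{-1/4})^{-1}\le8$. Let $\mathcal F_i$ be the history before stage $i$. Given $\mathcal F_i$, the $\bxi_{m,i}$ are independent across $m$ and centered, with second moments at most $\lambda_i^2\sigma_m^2/K$. Thus
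\begin{equation}
\|\bar\bxi_k\|_{L^2}\le\sqrt{V/K},\qquad\|\mathbf r_{m,k}\|_{L^2}\le16\sigma_m/\sqrt K.
\label{eq:res2}
\end{equation}

\textit{Step 3: error in the aggregated residual.} Let $\tau_m=\sqrt{\rho_m}/\gamma$ and $\mathbf r'_{m,k}=\clip_{\tau_m}(\mathbf r_{m,k})$. The devices send $\gamma\mathbf r'_{m,k}$, so \eqref{eq:rep} and \eqref{eq:res2} give
\begin{equation}
\E\|\hat{\mathbf r}_k-\bar{\mathbf r}'_k\|^2\le\frac{256V}{K^2}+\frac4{\gamma^2N^2K}.
\label{eq:chan}
\end{equation}
By \eqref{eq:res} and $\sum_{i\in\mathcal P(k)}\lambda_i\le8$, the clipped part satisfies
\[
\|\mathbf r_{m,k}-\mathbf r'_{m,k}\|=(\|\mathbf r_{m,k}\|-\tau_m)_+\le\sum_{i\in\mathcal P(k)}Y_{m,i},\qquad Y_{m,i}\triangleq\big(2\|\bxi_{m,i}\|-\lambda_i\tau_m/8\big)_+.
\]
Since $(s-\tau)_+\le\min\{s,\,s^2/(4\tau)\}$ for $s\ge0$ and $\tau>0$,
\[
\E[Y_{m,i}\mid\mathcal F_i]\le\frac{8\lambda_i\gamma\sigma_m^2}{K\sqrt{\rho_m}},\qquad\E[Y_{m,i}^2\mid\mathcal F_i]\le\frac{4\lambda_i^2\sigma_m^2}K.
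\]
Given $\mathcal F_i$, the $Y_{m,i}$ are independent across $m$. Splitting their average into its conditional mean and its fluctuation gives $\|\bar Y_i\|_{L^2}\le\lambda_i(8\gamma NW/K+2\sqrt{V/K})$. Summing over $i\in\mathcal P(k)$,
\begin{equation}
\|\bar{\mathbf r}_k-\bar{\mathbf r}'_k\|_{L^2}\le\frac{64\gamma NW}K+16\sqrt{V/K}.
\label{eq:bias}
\end{equation}
Inserting \eqref{eq:track} and \eqref{eq:res2}--\eqref{eq:bias} into \eqref{eq:split} yields $\tn{\mathbf e}\le\eta L\tn{\hat\g}+\zeta$. In the full-batch case only \eqref{eq:track} contributes.

\textit{Step 4: descent.} Smoothness and the identity $2\langle\nabla F(\w_k),\hat\g_k\rangle=\|\nabla F(\w_k)\|^2+\|\hat\g_k\|^2-\|\mathbf e_k\|^2$ give
\[
F(\w_{k+1})\le F(\w_k)-\frac\eta2\|\nabla F(\w_k)\|^2-\frac\eta2(1-\eta L)\|\hat\g_k\|^2+\frac\eta2\|\mathbf e_k\|^2.
\]
Sum over $k$, take expectations, and use $\tn{\mathbf e}^2\le2\eta^2L^2\tn{\hat\g}^2+2\zeta^2$:
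\[
\tn{\nabla F(\w)}^2\le\frac{2\Delta}{\eta S}+2\zeta^2-(1-\eta L-2\eta^2L^2)\tn{\hat\g}^2.
\]
The factor in parentheses is nonnegative for $\eta L\le1/2$. This proves \eqref{eq:main}.

\textit{Step 5: number of rounds.} At most $S2^{-j}$ of the stages $1,\dots,S-1$ have level $j$. Sampling and residual transmission therefore take $O(SK\sum_j2^{-j/2})=O(SK)$ rounds. Put $x_j=2^j/N$. By Lemma~\ref{lem:agg}, the calls to AGG in the stages $k\ge1$ take at most
\[
2S+CSH\sum_{j\ge0}x_j^{-1}\ln^2(1+x_j/\omega_j)
\]
rounds. If $x_j\le1$, then $x_j/\omega_j=13x_j^{3/4}$ and the summand is at most $169x_j^{1/2}$. If $x_j>1$, then $x_j/\omega_j=13x_j^{5/4}$ and the summand is $O(x_j^{-1/2})$. Both series are geometric, so the total is $O(SH)$. Adding the call in stage $0$ gives \eqref{eq:rounds}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We hide $M$ orthonormal directions in a function. In the chain of \cite{Carmon}, a broadcast point only weakly correlated with one direction already reveals the next. In ours, the next direction is revealed only inside a small ball. To reach that ball, the PS must first learn the current direction to constant accuracy through the channel.

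\textit{Step 1: the hard function.} Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. For a unit vector $\vv$, let $\psi_\vv(\w)=\varphi(\|\w\|)\langle\vv,\w\rangle$. Its gradient and Hessian are bounded by a universal constant $C_\varphi\ge1$. For an integer $M\ge1$, put
\[
c_0=\frac1{32C_\varphi},\qquad a=\frac{c_0}{14M},\qquad\nu(\w)=a\sqrt{1+\|\w\|^2}.
\]
Let $\Omega:\mathbb R^d\to\mathbb R$ and $\Psi:\mathbb R\to\mathbb R$ vanish at the origin, with $\nabla\Omega=\clip_{2\sqrt M}$ and $\Psi'(s)=\min\{2s_+,1\}$. Let $\vv_1,\dots,\vv_M$ be orthonormal, and set $\ell_i(\w)=\langle\vv_i,\w\rangle-\nu(\w)$. For $Z\subseteq[M]$, let $\vv_Z=\sum_{i\in Z}\vv_i$, and let $i(Z)$ be the least positive integer outside $Z$. For $0\le j\le M$, define
\begin{equation}
f^j(\w)=\Omega(\w)-\sum_{i\le j}\Psi(\ell_i(\w))-c_0\sum_{Z\subsetneq[j]}\psi_{\vv_{i(Z)}}(\w-\vv_Z),
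\label{eq:hard}
\end{equation}
and let $\mathcal B_j$ be the closed ball of radius $1/4$ about $\vv_{[j]}$. The bumps in the last sum have disjoint supports, so that term has gradient and Hessian of norm at most $1/32$. Write $f=f^M$.

\begin{lemma}\label{lem:hard}
The function $f$ is $7$-smooth, with $f(\mathbf 0)-\inf f\le M$, $\|\nabla f(\mathbf 0)\|=c_0$ and $\|\nabla f\|\le4\sqrt M$. Moreover, $\|\nabla f(\w)\|\ge c_0/2$ for all $\w\notin\mathcal B_M$.
\end{lemma}
\begin{proof}
Put $\alpha_i=\Psi'(\ell_i)\in[0,1]$. The gradient of $\sum_i\Psi(\ell_i)$ is $\sum_i\alpha_i\vv_i-(\sum_i\alpha_i)\nabla\nu$. The map $(\ell_i)_i$ is $2$-Lipschitz, so $(\alpha_i)_i$ is $4$-Lipschitz. Also, $\nabla\nu$ is $a$-Lipschitz with norm at most $a$. Hence $(\sum_i\alpha_i)\nabla\nu$ has Lipschitz constant at most $4a\sqrt M+aM\le1$. Adding $\Omega$ and the bumps shows that $f$ is $7$-smooth. Likewise, $\|\nabla f\|\le3\sqrt M+aM+1/32\le4\sqrt M$.

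We have $f(\mathbf 0)=0$ and $\nabla f(\mathbf 0)=-c_0\vv_1$. Since $\Psi(s)\le s_+$,
\[
f(\w)\ge\Omega(\w)-\sqrt M\|\w\|-c_0/4\ge-M/2-c_0/4\ge-M.
\]

Now let $\w\notin\mathcal B_M$. If $\|\w\|\ge2\sqrt M$, then $\|\nabla f(\w)\|\ge\sqrt M-aM-1/32\ge1/2$. Otherwise $\nu(\w)\le3a\sqrt M$. The gradient of the first two terms of \eqref{eq:hard} then differs from
\[
\Gamma(\w)\triangleq\w-\sum_i\Psi'(\langle\vv_i,\w\rangle)\vv_i
\]
by at most $2\sqrt M\nu(\w)+aM\le7aM=c_0/2$. Because $|s-\Psi'(s)|=\min\{|s|,|s-1|\}$, we have $\|\Gamma(\w)\|=\min_{Z\subseteq[M]}\|\w-\vv_Z\|$. If this minimum is at least $1/8$, then $\|\nabla f(\w)\|\ge1/8-c_0/2-1/32\ge c_0/2$. If not, then $\|\w-\vv_Z\|<1/8$ for some $Z\ne[M]$. With $i=i(Z)$, the bump term contributes exactly $-c_0\vv_i$ to the gradient, while $\langle\Gamma(\w),\vv_i\rangle=-|\langle\vv_i,\w\rangle|\le0$. Hence $\langle\nabla f(\w),\vv_i\rangle\le-c_0/2$.
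\end{proof}

\textit{Step 2: the stochastic gradient.} Let $J^j(\w)$ be the largest $i\le j$ with $\ell_i(\w)>0$, or $0$ if there is none. For $p\in(0,1]$ and $\beta\sim\mathrm{Bernoulli}(p)$, define
\[
\g_0^j(\w)=\nabla\Omega(\w)-\sum_{i<J^j(\w)}\Psi'(\ell_i(\w))\nabla\ell_i(\w),\qquad
\g^j(\w,\beta)=\g_0^j(\w)+\frac\beta p\big(\nabla f^j(\w)-\g_0^j(\w)\big).
\]
The difference $\nabla f^j-\g_0^j$ consists of at most one $\Psi$ term and one bump, so its norm is at most $2$. Thus $\g^j$ is unbiased for $\nabla f^j$, with variance at most $4(1-p)/p$. For $j\ge1$, it has two further properties.
\begin{itemize}
\item[(a)] Suppose that $|\langle\vv_j,\w\rangle|\le a\|\w\|$. Then $\w\notin\mathcal B_j$. If also $\w\notin\mathcal B_{j-1}$, then $\g^j(\w,\cdot)=\g^{j-1}(\w,\cdot)$.
\item[(b)] The vector $\g^j(\w,0)=\g_0^j(\w)$ is determined by $\w$, $\vv_1,\dots,\vv_{j-1}$ and the bit $\mathbf 1\{\ell_j(\w)>0\}$.
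\end{itemize}
Property (b) is immediate from the definition. For (a), any $\w$ within $1/4$ of some $\vv_Z$ with $j\in Z$ has $\langle\vv_j,\w\rangle\ge3/4>a(\sqrt M+1/4)\ge a\|\w\|$. The hypothesis thus excludes $\mathcal B_j$ and all bumps with $j\in Z$, and it gives $\ell_j(\w)<0$. The only remaining difference between $f^j$ and $f^{j-1}$ is the bump with $Z=[j-1]$, which is supported in $\mathcal B_{j-1}$.

\textit{Step 3: the instance.} Let $\mathcal A$ consist of the $n$ weakest devices, and let $\rho$ be the largest SNR among them. Put $\w_0=\mathbf 0$ and
\[
A=\frac{3N\epsilon}{nc_0},\qquad M=\Big\lfloor\frac{nc_0^2L\Delta}{63N\epsilon^2}\Big\rfloor,\qquad f_m(\w)=\frac{7A^2}Lf\Big(\frac{L\w}{7A}\Big)\quad(m\in\mathcal A).
\]
The other devices have zero losses and observe zero gradients. Device $m\in\mathcal A$ observes $A\,\g^M(\frac{L\q_t}{7A},\beta_{m,t})$, with independent $\beta_{m,t}\sim\mathrm{Bernoulli}(p)$. The condition on $\epsilon$ ensures $M\ge1$ and $Ac_0\le G$. By Lemma~\ref{lem:hard}, Assumptions \ref{a:smooth} and \ref{a:init} hold. Assumption~\ref{a:noise} holds if $p\ge4A^2/(4A^2+\sigma^2)$. From now on, we measure broadcast points in units of $7A/L$. If the output lies outside $\mathcal B_M$, the gradient of $F$ there has norm at least $3\epsilon/2$.

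Draw $(\vv_1,\dots,\vv_M)$ uniformly among orthonormal families. It suffices to show that $\PP(\q_T\in\mathcal B_M)\le1/2$. The expected squared gradient norm is then at least $9\epsilon^2/8$, and the same holds for some fixed family.

\textit{Step 4: every direction costs energy.} Let $I(s,r)$ be the set of $m\in\mathcal A$ with $\beta_{m,r'}=1$ for some $s\le r'\le r$. It is empty when $r<s$. Define
\[
\mathcal E(s,t)=\frac{E_s}{N_0}\sum_{r=s}^{t-1}\Big(\sum_{m\in I(s,r)}|h_{m,r}|\Big)^2.
\]
Let $\Pi$ be the largest number of disjoint integer intervals $[s,t)\subseteq[0,T)$ with $\mathcal E(s,t)>1/10$. It depends only on the fading and the $\beta_{m,t}$, not on the protocol.

\begin{lemma}\label{lem:energy}
If $d\ge16M$, then
\[
\PP(\q_T\in\mathcal B_M,\ \Pi<M)\le\frac{M(T+1)}{a^2(d-M)}+MT^22^Te^{-d/10}.
\]
\end{lemma}
\begin{proof}
Condition on the seed, the fading and all $\beta_{m,t}$. The sets $I(s,r)$ and the numbers $\mathcal E(s,t)$ are then fixed. For $0\le j\le M$, let \emph{run $j$} be the protocol executed with $\g^j$ in place of $\g^M$, using the same receiver noise. Denote its broadcast points by $\q_t^j$. Run $M$ is the actual run, and run $j$ involves only $\vv_1,\dots,\vv_j$. Put $t_0=0$. For $j\ge1$, let $t_j$ be the first $t\le T$ with $\q_t^j\in\mathcal B_j$, or $\infty$ if there is none.

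Given $\vv_1,\dots,\vv_{j-1}$, the vector $\vv_j$ is independent of run $j-1$. It is uniform on the unit sphere of a subspace of dimension at least $d-M$. By Chebyshev's inequality, the event
\[
\mathcal G=\big\{|\langle\vv_j,\q_t^{j-1}\rangle|\le a\|\q_t^{j-1}\|\ \text{ for all }j\in[M],\ 0\le t\le T\big\}
\]
fails with probability at most $M(T+1)/(a^2(d-M))$. On $\mathcal G$, property (a) and induction on $t$ show that runs $j$ and $j-1$ have the same gradients in rounds $t<t_{j-1}$ and the same broadcast points for $t\le t_{j-1}$. By (a), none of these points lies in $\mathcal B_j$. So on $\mathcal G$, the event $\q_T\in\mathcal B_M$ implies $0=t_0<t_1<\dots<t_M\le T$. If also $\Pi<M$, then $\mathcal E(t_{j-1},t_j)\le1/10$ for some $j$. By a union bound, it remains to show that
\begin{equation}
\PP(\mathcal G,\ t_{j-1}=s,\ t_j=t)\le2^Te^{-d/10}
\label{eq:link}
\end{equation}
for every $j\in[M]$ and all $0\le s<t\le T$ with $\mathcal E(s,t)\le1/10$.

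Fix such $j,s,t$. For each $\mathbf o=(o_0,\dots,o_{T-1})\in\{0,1\}^T$, define an auxiliary run with the same receiver noise. Before round $s$, the devices in $\mathcal A$ use $\g^{j-1}$. In round $r\ge s$, those in $I(s,r)$ use $\g^j$. The others in $\mathcal A$ have $\beta_{m,r}=0$, and they use $\g_0^j$ with the bit in (b) replaced by $o_r$. On the event in \eqref{eq:link}, run $j$ coincides with the auxiliary run in which $\mathbf o$ lists the true bits. It therefore suffices to show that, for each fixed $\mathbf o$, the auxiliary run has $\q_t\in\mathcal B_j$ with probability at most $e^{-d/10}$.

Condition also on $\vv_1,\dots,\vv_{j-1}$. In the auxiliary run, write $\mathbf y_r=\mathbf m_r+\boldsymbol\mu_r+\mathbf z_r$, where $\boldsymbol\mu_r$ is the contribution of $I(s,r)$ and $\mathbf m_r$ is that of all other devices. The sets $I(s,r)$ increase with $r$. Hence $\mathbf m_r$ is a function of $\mathbf y_0,\dots,\mathbf y_{r-1}$ alone, while $\boldsymbol\mu_r$ is a function of these and of $\vv_j$. The energy limit gives $\|\boldsymbol\mu_r\|^2\le dE_s(\sum_{m\in I(s,r)}|h_{m,r}|)^2$.

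Let $\mathsf P$ be the law of $(\vv_j,\mathbf y_0,\dots,\mathbf y_{t-1})$ in this run, and let $\mathsf Q$ be the law obtained from $\mathbf y_r=\mathbf m_r+\mathbf z_r$. The likelihood ratio of $\mathcal{CN}(\boldsymbol\mu,N_0\mathbf I)$ to $\mathcal{CN}(\mathbf 0,N_0\mathbf I)$ has second moment $\exp(2\|\boldsymbol\mu\|^2/N_0)$ under the latter. Conditioning round by round gives $\E_{\mathsf Q}[(d\mathsf P/d\mathsf Q)^2]\le e^{2d\mathcal E(s,t)}\le e^{d/5}$.

Under $\mathsf Q$, the point $\q_t$ is independent of $\vv_j$. If $\q_t\in\mathcal B_j$, the angle between $\q_t-\vv_{[j-1]}$ and $\vv_j$ has cosine at least $\sqrt{15}/4$. A uniform unit vector in $\mathbb R^{d'}$ has inner product at least $\delta\in[0,1)$ with a fixed unit vector with probability at most $e^{-d'\delta^2/2}$ \cite[Lemma~2.2]{Ball}. Hence $\mathsf Q(\q_t\in\mathcal B_j)\le e^{-15(d-M)/32}\le e^{-2d/5}$. By Cauchy--Schwarz, $\mathsf P(\q_t\in\mathcal B_j)\le e^{d/10}e^{-d/5}=e^{-d/10}$.
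\end{proof}

\textit{Step 5: counting intervals.} We have $M\le T_*$, $T\le T_*$ and $d\ge CT_*^4$, so the bound in Lemma~\ref{lem:energy} is at most $1/4$ for large $C$. By Markov's inequality, it remains to choose $n$ and $p$ so that $\E\Pi\le M/4$.

First take $n=1$ and $p=1$. Then $\Pi\le10\frac{E_s}{N_0}\sum_{r<T}|h_{m,r}|^2$ for the weakest device $m$, so $\E\Pi\le10\rho_{\min}T$. Since $M\gtrsim L\Delta/(N\epsilon^2)$, this choice works whenever
\begin{equation}
T\le c\,\frac{L\Delta}{\epsilon^2}\cdot\frac1{N\rho_{\min}}.
\label{eq:first}
\end{equation}

Next take $n=\lceil N/2\rceil$ and $p=4A^2/(4A^2+\sigma^2)$, so that $\rho=\rho_{\rm med}$. Put $\mu=np$. Every counted interval contains a round in which some $\beta_{m,r}=1$, so
\begin{equation}
\E\Pi\le T\min\{1,\mu\}.
\label{eq:count}
\end{equation}
For an integer $B\ge1$, at most $T/B$ counted intervals are longer than $B$. For a round $r$ in any other counted interval $[s,t)$, we have $I(s,r)\subseteq I_r\triangleq I((r-B+1)_+,r)$. Therefore
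\[
\Pi\le\frac TB+\frac{10E_s}{N_0}\sum_{r<T}|I_r|\sum_{m\in I_r}|h_{m,r}|^2.
\]
The set $I_r$ is independent of the fading, and $|I_r|$ is stochastically dominated by $\mathrm{Binomial}(nB,p)$. It follows that
\[
\E\Pi\le T\Big(\frac1B+10\rho\,(B\mu+B^2\mu^2)\Big).
\]
Let $b=(\rho\mu^2)^{-1/3}$. If $b\ge\max\{1,1/\mu\}$, then $B=\lceil b\rceil\le2b$ gives $\E\Pi\le81T/b$. Together with \eqref{eq:count}, this shows that in all cases
\[
\E\Pi\le\frac{81\,T}{\max\{1,\,1/\mu,\,b\}}.
\]
Here $A\lesssim\epsilon$, so $1/\mu\gtrsim\sigma^2/(N\epsilon^2)$. Also $M\gtrsim L\Delta/\epsilon^2$. This choice therefore works whenever
\begin{equation}
T\le c\,\frac{L\Delta}{\epsilon^2}\max\left\{1,\ \frac{\sigma^2}{N\epsilon^2},\ \Big(\frac{\sigma^2}{N\sqrt{\rho_{\rm med}}\,\epsilon^2}\Big)^{2/3}\right\}.
\label{eq:second}
\end{equation}
After reducing $c$ by a factor of $4$, the hypothesis $T\le cT_*$ implies \eqref{eq:first} or \eqref{eq:second}.\hfill$\square$

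\end{document}
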